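# When Does the Number of Saddles Let Us Compute All of Them? Sharp Dimension Thresholds for Functions with Finitely Many Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local maxima of a computable function can be computed once their number is known. We ask whether the same is true for saddles, i.e., stationary points that are not extrema and cannot be straightened out by a continuous change of variables. We consider functions on an $n$-dimensional ball that have a computable gradient and finitely many stationary points. For smooth functions, the answer is positive if and only if $n\le3$. For real-analytic functions, and for polynomials with computable coefficients, it is positive if and only if $n\le4$. Above these thresholds, even a unique saddle cannot be located. If we count only the saddles that survive all $C^1$-small perturbations, then the problem becomes continuous in every dimension. Nevertheless, for $n\ge6$ it remains algorithmically unsolvable, even for polynomials.

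## 1 Locating Saddles: the Next Problem After Local Maxima

**Why saddles matter.** Once the peaks of a function have been found, one usually wants the passes between them. For example:

- in chemistry, transition states are saddles of the potential energy;
- in an astronomical image, the saddle between two peaks of brightness shows how well the two sources are separated.

**What is known.** Kosheleva, Ceberio, and Kreinovich [14] proved that all local maxima can be computed from the function and their exact number. For global maxima and for zeros, the number is not enough [14, 15]. Saddles with a nonsingular Hessian can be certified by interval methods; see, e.g., [4]. The theorem of [14], however, needs no nondegeneracy assumption.

**A natural question, and our answer.** Does this theorem have a counterpart for possibly degenerate saddles? For functions with a computable gradient and finitely many stationary points, we answer this question in every dimension, in both the smooth and the analytic case.

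**Where our tools come from.** The local topology used below is classical in origin.

- Our certificates are a computable version of Gromoll–Meyer pairs [3, 9].
- The cone structure of analytic singularities is due to Milnor [18] and King [12]. King [13] also showed that the topological type of an isolated real singularity can jump within a family.
- Collapsing a wild set is a known way to produce smooth isolated singularities; see [8]. Using odd symmetry to produce polynomial ones is an idea of Looijenga [16].
- Our last result rests on Novikov's method for proving that spheres are unrecognizable; see [7]. A different undecidability result about robustness, for systems of equations, appears in [6].

## 2 What Is a Saddle and What Is Given: Definitions

**Which functions we consider.** Let $B$ be the closed unit ball in $\mathbb R^n$. A point $p$ is *stationary* for $f$ if $\nabla f(p)=0$. A $C^\infty$ function on $B$ is *admissible* if it has finitely many stationary points, none of them on $\partial B$.

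**What an algorithm receives.** Computable numbers and functions are understood as in [14]. A function is *given* if we have algorithms for it and for its first partial derivatives. To *compute* a finite set of points means to approximate each of them with any requested accuracy $2^{-k}$.

**What is a saddle: the idea.** The origin is stationary for $x_1^3+x_2^2$, but nothing happens to the level sets there. Indeed, $(x_1^3+x_2^2,\,x_2)$ is a continuous coordinate system. No such coordinates exist for $x_1x_2$, or for the degenerate saddle $x_1^3-3x_1x_2^2$.

**What is a saddle: the definition.** A stationary point $p$ is an *inflection point* if $f$ is the first coordinate of a homeomorphism from a neighborhood of $p$ onto an open subset of $\mathbb R^n$. A stationary point is a *saddle* if it is neither a local extremum nor an inflection point.

**What is a stable saddle.** A saddle $p$ of $f$ is *stable* if, for every $\delta>0$, every admissible function sufficiently $C^1$-close to $f$ has a saddle within distance $\delta$ of $p$.

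## 3 Main Results

**Proposition 1.** *For $n\le3$, there is an algorithm that:*

- *takes an integer $m$ and an admissible function with exactly $m$ saddles, and*
- *computes all these saddles.*

*For $n=4$, the same holds for real-analytic admissible functions. In all these cases, every saddle is stable.*

*Comment 1.* The gradient must be part of the input. For $a>0$, the function $x_1x_2-\frac a2\sin(x_2/a)$ has a single saddle, at $(1/2,0)$. As $a\to0$, it converges uniformly to $x_1x_2$, whose saddle is at the origin.

*Comment 2.* Inflection points must be left out of the count. If $f'(x)=((x+\frac12)^2+a^2)(x-\frac12)^2(x-\frac12-a)^2$, then $f$ has exactly two stationary points for every small $a\ge0$. Both are inflection points, and one of them jumps at $a=0$.

Both dimension bounds in Proposition 1 are sharp.

**Proposition 2.** *No algorithm locates, with accuracy $1/4$, the saddle of every given admissible function with exactly one saddle:*

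- *(a) when $n\ge4$, even if derivatives of all orders are also given;*
- *(b) when $n\ge5$, even if the function is a polynomial of degree at most a suitable constant $d(n)$, given by its computable real coefficients.*

*Comment 3.* Like the negative result of [14], Proposition 2 is caused by a discontinuity. Counting only stable saddles removes the discontinuity, but in high dimensions this still does not yield an algorithm.

**Proposition 3.**

- *(a) For all $n$ and $m$, on the class of admissible functions with exactly $m$ stable saddles, the set of these saddles depends continuously on the function in the $C^1$ norm.*
- *(b) For each $n\ge6$, no algorithm takes the degree and the computable real coefficients of an admissible polynomial with exactly one stable saddle, and locates this saddle with accuracy $1/4$.*

*Comment 4.* For stable saddles, we do not settle the case $n=5$, or the non-analytic case $n=4$.

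## 4 Proof of Proposition 1

**Known results that we use.** In this section, homology and cohomology have coefficients in $\mathbb Z/2$. The *critical groups* of an isolated stationary point $p$ with $f(p)=c$ are
$$C_j(p)=H_j(\{f\le c\},\{f\le c\}\setminus\{p\}).$$
At an inflection point they all vanish. At a minimum only $C_0$ is nonzero, and at a maximum only $C_n$ is nonzero. We call $p$ *visible* if $C_j(p)\ne0$ for some $0<j<n$. Thus, every visible point is a saddle.

We use the following standard deformation lemma [3, Chapter I].

> **(D)** Let $a<c<b$. Suppose that $f^{-1}[a,b]$ is compact and contains a finite set $S$ of stationary points, all with value $c$. Then $\{f\le b\}$ deformation retracts onto $\{f\le c\}$, and $\{f\le c\}\setminus S$ deformation retracts onto $\{f\le a\}$. Hence inclusions induce an isomorphism
> $$H_j(\{f\le b\},\{f\le a\})\cong\bigoplus_{p\in S}C_j(p).$$

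The deformations follow descending gradient trajectories, for any chosen Riemannian metric. So (D) also holds inside a compact set that contains $S$ in its interior, provided that these trajectories cannot leave the set above level $a$.

We also use three algorithmic facts:

- if a computable function is positive on a computable compact set, then this can be verified in finite time, by computing its minimum;
- first-order statements about rational polynomials over $\mathbb R$ are decidable [2];
- finitely many compact semialgebraic sets with rational data can be simultaneously triangulated by an algorithm [2].

**The algorithm.** A *tuple* consists of a rational point $z$, rational numbers $r>0$, $\varepsilon>0$, $c$, and a rational polynomial $u$. Its *zone* is the ball $Z=\{|x-z|\le2r\}$, which is required to lie in the interior of $B$. Put
$$\psi(x)=7\varepsilon\max(0,\,|x-z|/r-1).$$
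For a function $v$ and a number $t$, let $P_t(v)$ be the pair of sets
$$X_t(v)=\{x\in Z: v+\psi\le c+3\varepsilon+t\},\qquad A_t(v)=\{x\in X_t(v): v\le c-3\varepsilon+t\}.$$
A tuple is *accepted* if:

1. $|\nabla f|>7\varepsilon/r$ whenever $r\le|x-z|\le2r$;
2. $\max(|\nabla f|,\ \varepsilon-|f-c|)>0$ on $Z$;
3. $|f-u|<\varepsilon$ on $Z$;
4. the map $H_j(P_{-\varepsilon}(u))\to H_j(P_\varepsilon(u))$ is nonzero for some $0<j<n$.

Conditions 1–3 can be verified whenever they hold, and Condition 4 is decidable. The algorithm tests all tuples in parallel. It stops when it has accepted $m$ tuples with disjoint zones and with $2r\le2^{-k}$, and it returns their centers.

**Plan of the proof.** We first show that accepted tuples detect exactly the visible points. We then show that, in the dimensions of Proposition 1, all saddles are visible.

**Lemma 1.** *In any dimension, the zone of an accepted tuple contains a visible point. Every visible point lies in arbitrarily small zones of accepted tuples.*

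*Proof.* Assume Conditions 1–3, and let $|t|\le2\varepsilon$. By Condition 1, the function $f+\psi$ does not increase along descending trajectories in $Z$. On $X_t(f)\cap\partial Z$, we have $f\le c-4\varepsilon+t$. So a trajectory cannot leave $X_t(f)$ before it reaches $A_t(f)$.

By Conditions 1 and 2, all stationary points in $Z$ lie in the interior of $X_t(f)\setminus A_t(f)$. Thus (D) applies inside $X_t(f)$. By Condition 3,
$$P_{-2\varepsilon}(f)\subset P_{-\varepsilon}(u)\subset P_0(f)\subset P_\varepsilon(u)\subset P_{2\varepsilon}(f).\tag{1}$$

If Condition 4 holds, then (1) gives $H_j(P_0(f))\ne0$. Apply (D) at each stationary value and use the exact sequences of triples. It follows that $C_j(p)\ne0$ for some $p\in Z$.

Conversely, let $C_j(p)\neq0$ with $0<j<n$. Choose a small zone with $|p-z|<r$ that contains no other stationary point. Then choose $\varepsilon$, $c$, and $u$, in this order, so that Conditions 1–3 hold. By (D), we have $H_j(P_t(f))\cong C_j(p)$, compatibly with the inclusions between these pairs. So the composite inclusion in (1) induces a nonzero map, and Condition 4 holds. ∎

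**Lemma 2.** *For $n\le3$, every saddle of an admissible function is visible.*

*Proof.* Let $p$ be a stationary point that is neither visible nor an extremum. We show that it is an inflection point. For $n=1$, the function is strictly monotone near $p$, and we are done.

Let $n=2$ or $3$. The claim is local. So we may assume that $f$ is defined on $S^n$, that $f(p)=0$, and that $p$ is the only stationary point in $W=f^{-1}[-\eta,\eta]$. Put $L_\pm=f^{-1}(\pm\eta)$ and $W_-=f^{-1}[-\eta,0]$. Let $K_\pm\subset L_\pm$ consist of the points whose gradient trajectories have $p$ as a limit.

*Step 1: $W_-$ is a collapsed cylinder.* Define $\Pi:L_-\times[-\eta,0]\to W_-$ by following the trajectory of $y$ up to level $t$. For $y\in K_-$, put $\Pi(y,0)=p$.

Crossing a shell $\delta\le|x-p|\le2\delta$ along a trajectory changes $f$ by at least a positive constant. Hence a trajectory that is within $\delta$ of $p$ at a level sufficiently close to $0$ stays within $2\delta$ of $p$ until level $0$. So $\Pi$ is continuous.

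The image of $\Pi$ is compact and contains $W_-\setminus\{p\}$. It also contains $p$, because $p$ is not a minimum. Therefore $K_-$ is nonempty and compact, and $W_-$ is the cylinder with $K_-\times\{0\}$ collapsed to a point. The same description holds on the positive side.

*Step 2: $K_\pm$ are acyclic.* The space $W_-/L_-$ is the cone over $L_-$ with $K_-$ collapsed, and $W$ deformation retracts onto $W_-$. The same argument applies to $-f$. In terms of reduced Čech cohomology, we get
$$H^j(W,L_\pm)\cong\check H^{j-1}(K_\pm),$$
where the right side is zero for $j=0$.

By (D), the group $H^j(W,L_-)$ is dual to $C_j(p)$. By Lefschetz duality, $H^j(W,L_+)\cong C_{n-j}(p)$. Taking $j=0$ gives $C_0(p)=C_n(p)=0$. So all critical groups vanish, and both $K_\pm$ have the Čech cohomology of a point.

*Step 3: each $K=K_\pm$ is an intersection of discs $D_i$ with $D_{i+1}\subset\operatorname{int}D_i$.* For $n=2$, the set $K$ is a point or an arc, so this is clear.

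For $n=3$, the set $K$ has arbitrarily small neighborhoods $N$ that are compact connected surfaces with nonempty boundary. By continuity of Čech cohomology, each such $N$ contains another one, $N'$, for which $H_1(N')\to H_1(N)$ is zero. The intersection form of $N'$ then vanishes, so $N'$ is planar.

We may therefore assume that $N\subset\mathbb R^2$ from the start. The outer boundary circle of $N'$ is null-homologous in $N$, so it has even winding number around every point outside $N$. Hence the disc that it bounds lies in $N$. This disc contains $K$ in its interior.

*Step 4: straightening.* We use the standard shrinking of a cellular set [5]. Perform successive isotopies of $L_-$. The $i$-th isotopy is supported in the current image of $D_i$, and it shrinks the image of $D_{i+1}$ to diameter less than $2^{-i}$.

These isotopies converge uniformly. They give a continuous family $h_t:L_-\to L_-$, $-\eta\le t\le0$, in which $h_t$ is a homeomorphism for $t<0$. A point outside $D_i$ does not move from stage $i$ on. So $h_0$ is a surjection that collapses $K_-$ and makes no other identifications.

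The surjection $(y,t)\mapsto(h_t(y),t)$ thus has the same fibers as $\Pi$. By compactness, there is a homeomorphism $W_-\cong L_-\times[-\eta,0]$ that takes $f$ to $t$. In particular, $f^{-1}(0)$ is a manifold.

Do the same on the positive side, and glue along $f^{-1}(0)$. We obtain $W\cong f^{-1}(0)\times[-\eta,\eta]$, with $f$ as the last coordinate. So $p$ is an inflection point. ∎

**The analytic case.** We include a short proof of the form of the cone theorem that we need; cf. [12, 18].

**Lemma 3.** *Let $0$ be an isolated stationary point of an analytic function $f$, with $f(0)=0$. For every small $\rho>0$, the function $g(\theta)=f(\rho\theta)$ on $S^{n-1}$ has $0$ as a regular value. Moreover, a homeomorphism $\rho B\to B$ fixing $0$ transforms $f$ into $|y|\,g(y/|y|)$.*

*Proof.* We claim that, for small $x\neq0$,
$$\nabla f(x)\parallel x\quad\Longrightarrow\quad f(x)\ne0\ \text{ and }\ \frac{x\cdot\nabla f(x)}{f(x)}>1.\tag{2}$$
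Otherwise, the curve selection lemma gives an analytic curve $x(s)$ with $x(0)=0$ on which (2) fails for $s>0$. Along this curve,
$$\frac{d}{ds}f=(x\cdot\nabla f)\,\frac{d}{ds}\log|x|\ne0$$
for small $s>0$. So $f(x(s))$ does not vanish identically. Moreover, $(x\cdot\nabla f)/f$ tends to the ratio of the vanishing orders of $f(x(s))$ and $x(s)$. This ratio is at least $2$, a contradiction.

By (2), zero is a regular value of $g$. Also, on the punctured ball there is a smooth vector field $v$ with $v(\log|x|)=1$ and $v(f)=\alpha f$, where $\alpha\ge1$ is smooth. Indeed, near points where $\nabla f\parallel x$, take $v=x$. Near other points, solve the two equations with $\alpha=1$. Then use a partition of unity.

Let $x(\theta,\tau)$, $\tau\le0$, be the trajectory of $v$ with $x(\theta,0)=\rho\theta$. The required homeomorphism is
$$x(\theta,\tau)\mapsto\exp\Big(-\int_\tau^0\alpha(x(\theta,\sigma))\,d\sigma\Big)\,\theta .$$
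It extends continuously to $0$ because $\alpha\ge1$. ∎

Now let $n=4$, let $f$ be analytic, and let $p$ be neither visible nor an extremum. Lemma 3 gives $C_j(p)\cong\tilde H_{j-1}(A)$, where $A=\{g\le0\}$ is a nonempty proper submanifold of $S^3$. So $A$ is acyclic mod 2. By duality, $\partial A$ is a 2-sphere.

By Alexander's theorem, a diffeomorphism of $S^3$ takes $A$ to the hemisphere $\{\theta_1\le0\}$. In these coordinates, $g(\theta)=w(\theta)\theta_1$ with $w$ smooth and positive. So $|y|g(y/|y|)$ is the first coordinate of the homeomorphism $y\mapsto w(y/|y|)\,y$. Hence $p$ is an inflection point, and again every saddle is visible.

**The algorithm stops.** All $m$ saddles are visible. By Lemma 1, they lie in disjoint zones of accepted tuples of the required size. The search eventually finds such tuples.

**The algorithm is correct.** By Lemma 1, each of the $m$ disjoint zones contains a saddle. There are only $m$ saddles, so each of them is within $2^{-k}$ of its own returned center.

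Finally, an accepted tuple remains accepted under $C^1$-small changes of $f$. So every visible point is a stable saddle. Proposition 1 is proven.

## 5 Proof of Proposition 2

**The idea.** From now on, $p=(1/2,0,\dots,0)$ and $q=-p$. We construct a function whose only saddle is $p$. An arbitrarily small perturbation will destroy this saddle and create another one near $q$.

**How to create a saddle.** For a polynomial $Q$ of degree $d$, put $Q_a(y)=a^dQ(y/a)$. This is a polynomial in $(a,y)$, and $Q_0$ is the leading form of $Q$. We call a form *regular* if it has no stationary points other than $0$. The polynomial
$$R(y)=|y|^4+2(-y_1^2+y_2^2+\dots+y_n^2)$$
has exactly three stationary points, all nondegenerate: one saddle and two minima. Its leading form $R_0=|y|^4$ has only a minimum.

**How to combine two local pictures.** Let $n\ge2$, and take smooth germs with isolated stationary points at $p$ and $q$. They extend to a smooth function on $B$ with no other stationary points. Indeed, a generic extension to $2B$ has finitely many other stationary points. A diffeomorphism of $2B$ that is the identity near $p$ and $q$ moves them out of $B$.

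Here is a polynomial version. In it, "near" means "within distance $1/10$".

**Lemma 4.** *Let $n\ge2$, and let $Q$ be a rational polynomial of degree $d\ge2$ with regular leading form $h$. There are a rational $a_0>0$ and a rational polynomial $f_{a,b}(x)$ in $(x,a,b)$ with the following properties for $0\le a,b\le a_0$.*

- *All stationary points in $B$ are near $p$ or near $q$.*
- *For $a=0$, the only one near $p$ is $p$, and $f_{0,b}(p+y)=h(y)+O(|y|^{d+1})$.*
- *For $a>0$, there are none near $p$, provided that $Q$ has no stationary points.*
- *For $b=0$, the only one near $q$ is a minimum.*
- *For $b>0$, there are exactly three near $q$, all nondegenerate: one saddle and two minima.*

*Proof.* Take an even $D>\max(d,4)$. By Hermite interpolation, choose a rational polynomial $\alpha$ with $\alpha=1+O(|x-p|^D)$ and $\alpha=O(|x-q|^D)$. Put
$$U=\alpha\,h(x-p)+(1-\alpha)|x-q|^4,\qquad w=|x-p|^D|x-q|^D.$$
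Let $u$ be a smooth function that equals $U$ in neighborhoods of $p$ and $q$ and has no other stationary points. Then $|\nabla u|\ge c\operatorname{dist}(x,\{p,q\})^{D-1}$ for some $c>0$.

Approximate the smooth function $(u-U)/w$ in $C^1$ by a rational polynomial $V$. If the approximation is close enough, then $p$ and $q$ are the only stationary points of $U+wV$ in $B$. Define
$$f_{a,b}=\alpha\,Q_a(x-p)+(1-\alpha)R_b(x-q)+wV.$$

We have $f_{a,b}(p+y)=Q_a(y)+E(y)$, where all monomials of $E$ have degree at least $D$ in $y$. There are constants $C,c'>0$ such that $|\nabla Q_a(y)|\ge c'|y|^{d-1}$ for $|y|\ge Ca$. So, for a fixed small $\delta$, there is no stationary point with $y\ne0$ and $Ca\le|y|\le\delta$.

On $|y|\le C$, the functions $a^{-d}f_{a,b}(p+ay)$ converge to $Q$ in $C^2$ as $a\to0$, uniformly in $b$. The same arguments apply at $q$, with $R$ in place of $Q$. Outside the two $\delta$-balls, the gradient stays nonzero for small $a$ and $b$. All the claims follow. ∎

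**A polynomial saddle that can disappear.**

**Lemma 5.** *For $n\ge5$, there is a rational polynomial $Q$ without stationary points whose leading form $h$ is odd and regular, and for which $\Sigma=\{h=0\}\cap S^{n-1}$ is connected and not simply connected.*

*Proof.* We use a compact contractible smooth $(n-1)$-manifold $M_0$ whose boundary is not simply connected and for which $M_0\times[-1,1]$, with corners rounded, is a smooth ball.

- For $n=5$, this is Mazur's manifold [17].
- For $n\ge6$, take Newman's manifold [19]. It is the complement in $S^{n-1}$ of an open regular neighborhood of an acyclic, non-simply-connected 2-complex. The product is a ball by the h-cobordism theorem [21].

*Step 1: an odd function.* Attach two copies of $M_0$ to the disc $D^{n-1}$ along antipodal boundary discs. Do this so that $-\mathrm{id}$ extends to an involution $\sigma$ of the resulting manifold $M$. Then $\partial M$ is connected, and $\pi_1(\partial M)=\pi_1(\partial M_0)*\pi_1(\partial M_0)\ne1$.

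Choose a smooth $\sigma$-invariant function $v\ge0$ that vanishes exactly on $\partial M$, with $dv\ne0$ there. The manifold
$$N=\{(z,t)\in M\times\mathbb R: t^2\le v(z)\}$$
is $M\times[-1,1]$ with rounded corners. It is thus a centrally symmetric $n$-ball with two more balls attached along antipodal boundary discs.

Absorb one of the attached balls into a neighborhood of its attaching disc, and absorb the other symmetrically. This gives a diffeomorphism $N\cong B$ that transforms $(z,t)\mapsto(\sigma z,-t)$ into $-\mathrm{id}$. The coordinate $t$ becomes an odd function $F$ on $B$ without stationary points. Its zero set on $S^{n-1}$ is diffeomorphic to $\partial M$.

The restriction of $t$ to $\partial N$ is stationary only where $dv=0$. At such points $t\ne0$, and the outward derivative of $t$ has the sign of $t$. Therefore
$$|x|=1,\ \ \nabla F(x)\parallel x\quad\Longrightarrow\quad F(x)\,\big(x\cdot\nabla F(x)\big)>0.\tag{3}$$
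These properties survive odd $C^1$-small perturbations. So we may assume that $F$ is an odd rational polynomial, of some degree $e$.

*Step 2: control outside the ball.* Multiply the homogeneous parts of $F$ by powers of $|x|^2$ to obtain a form $h_0$ of degree $e$ that equals $F$ on the sphere. By (3) and Euler's identity, $h_0$ is regular. Put
$$Q=F+|x|^{2\ell}h_0.$$
For $\ell\ge1$, its leading form has the required properties.

Suppose that $Q$ has a stationary point $x_\ell$ for infinitely many $\ell$. On $|x|\le1-\delta$, we have $\nabla Q\to\nabla F$ uniformly. On $|x|\ge1+\delta$, for large $\ell$,
$$|\nabla(|x|^{2\ell}h_0)|\ge|x|^{2\ell}|\nabla h_0|>|\nabla F|.$$
So a subsequence of $x_\ell$ converges to a point $x^*$ of the sphere. Let $\xi$ be the common tangential gradient of $F$ and $h_0$ at $x^*$.

- If $\xi\ne0$, then for large $\ell$ the tangential gradients of both summands of $Q$ at $x_\ell$ have positive scalar product with $\xi$.
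- If $\xi=0$, then by (3), for large $\ell$, both terms of $x\cdot\nabla Q=x\cdot\nabla F+(2\ell+e)|x|^{2\ell}h_0$ have the sign of $F(x^*)$ at $x_\ell$.

In either case $\nabla Q(x_\ell)\ne0$, a contradiction. ∎

**Proof of (b).** Apply Lemma 4 to this $Q$, and consider the polynomials $f_{a,a}$. Their degrees are bounded. For $a>0$, there is exactly one saddle, and it is near $q$.

For $a=0$, the functions $\rho^{-d}f_{0,0}(p+\rho\theta)$ converge to $h(\theta)$ in $C^1$ as $\rho\to0$. So $p$ is not an extremum. By Lemma 3, the level set through $p$ is locally a cone over $\Sigma$.

This cone is not a manifold at its vertex. Otherwise, the inclusion of a small punctured cone into the whole punctured cone would factor through a punctured ball of dimension $n-1\ge4$. It would then be trivial on $\pi_1(\Sigma)$, whereas it is an isomorphism. So $p$ is not an inflection point, and it is the only saddle.

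Locating the saddle with accuracy $1/4$ would therefore decide whether a given computable number $a\in[0,a_0]$ is zero. This is impossible; see [14]. This proves (b), and also (a) for $n\ge5$.

**Proof of (a) for $n=4$.** By Proposition 1, no analytic example exists. We use a self-similar one, based on the idea from [1] that a Whitehead clasp can be undone with one extra dimension.

Let $T\subset\mathbb R^3$ be a solid torus. Let $\gamma:T\to\operatorname{int}T$ be the standard orientation-preserving Whitehead embedding, and let $K=\bigcap_k\gamma^k(T)$ be the Whitehead continuum. We need two classical facts [5]:

- the core circle of $\gamma(T)$ is null-homotopic in $T$;
- the quotient $T/K$ is not a manifold at the collapsed point.

*Step 1: a self-similar saddle.* Put $M=T\times[-1,1]$ and $\Gamma(z,t)=(\gamma(z),t/2)$. The set $\Gamma(M)$ is a tubular neighborhood of a null-homotopic circle in $\operatorname{int}M$. Homotopic circles in a 4-manifold are isotopic, so $\Gamma(M)$ lies inside a smooth ball. Thus there is an embedding $\varphi_0:2B\to\operatorname{int}M$ with $\Gamma(M)\subset\operatorname{int}\Omega$, where $\Omega=\varphi_0(B)$.

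The maps $x\mapsto\varphi_0(x/2)$ and $x\mapsto\Gamma\varphi_0(x)$ are equally oriented embeddings of $\frac32B$ into $\operatorname{int}\Omega$. By the disc theorem [10, Chapter 8], a diffeomorphism with compact support in $\operatorname{int}\Omega$ takes the first to the second. Compose it with $\varphi_0$. We obtain an embedding $\varphi$ with
$$\varphi(B)=\Omega,\qquad\varphi(\tfrac12B)=\Gamma(\Omega),\qquad\varphi(x/2)=\Gamma\varphi(x)\ \text{ for $|x|$ close to }1.$$
Hence the formula $\Psi(2^{-k}x)=\Gamma^k\varphi(x)$, for $\frac12\le|x|\le1$ and $k\ge0$, defines a diffeomorphism from $B\setminus\{0\}$ onto
$$\Omega\setminus\bigcap_k\Gamma^k(\Omega)=\Omega\setminus(K\times\{0\}).$$

Let $h=t\circ\Psi$. Then $h(x/2)=h(x)/2$. Extend $h$ to $\mathbb R^4$ by this rule, with $h(0)=0$. This function has the following properties:

- it is smooth and has no stationary points outside $0$;
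- it takes both signs in every neighborhood of $0$;
- its zero set is locally $T/K$, so it is not a manifold at $0$;
- on $|x|\ge1$, it agrees with a smooth function $F$ on $\mathbb R^4$ that has no stationary points.

For the last property, take $F=t\circ\varphi$ on $B$. This agrees with $h$ for $\frac12\le|x|\le1$.

*Step 2: making it computable.* The function $h(x)/|x|$ is defined on the compact manifold $(\mathbb R^4\setminus\{0\})/(x\sim2x)=S^3\times S^1$, and it has $0$ as a regular value. Replace it by a $C^1$-close rational polynomial in
$$x/|x|,\qquad\cos(2\pi\log_2|x|),\qquad\sin(2\pi\log_2|x|).$$
The zero set changes by an isotopy of $S^3\times S^1$. The lift of this isotopy commutes with doubling, so it extends continuously to $0$.

Next, approximate $F$ on $B$ by a rational polynomial. Join this polynomial to the new $h$ by a computable cutoff on $\frac12\le|x|\le1$. All four properties persist. Now all derivatives of $F$, and of $h$ away from $0$, are computable.

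*Step 3: making it smooth.* The map $\Phi(y)=e^{-1/|y|^2}y$ is a smooth homeomorphism of $\mathbb R^4$, and a diffeomorphism outside $0$. Put
$$F_k(y)=2^{-k}F(2^ky),\qquad F_\infty=h,\qquad g_k=F_k\circ\Phi.$$
For $j\ge1$, we have $|D^jF_k(y)|\le C_j|y|^{1-j}$, uniformly in $k\le\infty$. For $|y|\le1$, we also have $|D^j\Phi(y)|\le C_j|y|^{-3j}|\Phi(y)|$. By the chain rule,
$$|D^jg_k(y)|\le C_j'|y|^{-3j}|\Phi(y)|\le C_j''|\Phi(y)|^{1/2},$$
with constants computable from $j$.

So $g_\infty$ is smooth, with computable derivatives. Since $g_k=g_\infty$ wherever $|\Phi(y)|\ge2^{-k}$, the functions $g_k$ converge to $g_\infty$ at a computable rate in every $C^j$ norm.

The origin is the only stationary point of each $g_k$. For $k=\infty$, it is a saddle. For finite $k$, it is an inflection point, because $\nabla F_k(0)\ne0$ and $\Phi$ is a homeomorphism.

*Step 4: the reduction.* Let $f_\infty$ equal $g_\infty(x-p)$ around $p$ and $|x-q|^4$ around $q$, with no other stationary points. Using polynomial approximation and computable cutoffs away from $p$ and $q$, we can make all its derivatives computable.

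Let $\chi$ be a computable cutoff that equals $1$ around $q$ and is supported where $f_\infty=|x-q|^4$. Put
$$f_k=f_\infty+(g_k-g_\infty)(x-p)+\chi(x)\,(R_{2^{-k}}-R_0)(x-q).$$
For all $k$ starting from some $k_0$, this function is admissible, and its only saddle is $q$.

Given a Turing machine, let $f=f_{k_0+s}$ if it halts at step $s$, and let $f=f_\infty$ if it never halts. Every derivative of $f$ can be computed to any accuracy by simulating finitely many steps. The location of the unique saddle of $f$ tells us whether the machine halts. Proposition 2 is proven.

## 6 Proof of Proposition 3

**Proof of (a).** Surround the $m$ stable saddles of $f$ by small disjoint balls. Choose $\varepsilon$ such that every admissible $g$ with $\|g-f\|_{C^1}<\varepsilon$ has a saddle in each ball. We claim that each ball contains a *stable* saddle of $g$.

Suppose that all saddles $s_i$ of $g$ in one of the balls are unstable. Then $s_i$ has a neighborhood $U_i$ for which there are admissible functions $g_i$, arbitrarily close to $g$, with no saddle in $U_i$. Shrink the $U_i$ so that they are disjoint and contain no other stationary points of $g$.

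Choose cutoffs $\chi_i$ that are supported in $U_i$ and equal to $1$ around $s_i$. If the $g_i$ are close enough to $g$, then $g+\sum_i\chi_i(g_i-g)$ has no stationary points in the transition regions. This function is admissible, is $\varepsilon$-close to $f$, and has no saddle in our ball. This is a contradiction.

So if $g$ has exactly $m$ stable saddles, then there is one in each ball, and there are no others. This proves (a).

**The idea for (b).** Stability can be caused by a nontrivial fundamental group, and nontriviality of a group cannot in general be verified. From now on, homology has integer coefficients. For a regular form $h$, put $A(h)=\{h\le0\}\cap S^{n-1}$.

**Lemma 6.** *Let $n\ge6$. Let $h$ be an odd regular form of degree $d\ge3$ for which $A(h)$ is acyclic. Let $f$ be admissible, with $f(p+y)=h(y)+O(|y|^{d+1})$. Then $p$ is a stable saddle if and only if $\pi_1(A(h))\ne1$.*

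*Proof.* Choose $\eta>0$ such that $[-\eta,\eta]$ consists of regular values of $h|_{S^{n-1}}$. Put $W=\{y\in B:|h(y)|\le\eta\}$.

- The set $W$ is star-shaped, hence contractible.
- Its bottom $L=W\cap\{h=-\eta\}$ projects radially onto $\{\theta:h(\theta)\le-\eta\}$, so $L\cong A(h)$.
- Its top is $-L$.
- Its side $W\cap S^{n-1}$ has a product neighborhood on which $h$ is the height.

For a function $g$, write $g^s(y)=s^{-d}g(p+sy)$. Then $f^s\to h$ in $C^1(B)$ as $s\to0$.

*Suppose that $\pi_1(A(h))=1$.* Then $L$ and $-L$ are contractible, so $W$ is a simply connected h-cobordism. By the relative h-cobordism theorem [21], a product structure on the side of such a cobordism of dimension at least $6$ extends to the whole cobordism.

After matching collars, the height function of this product agrees with $h$ in a neighborhood of $\partial W$. So there is a smooth $F$ without stationary points that equals $h$ outside a compact subset of $\operatorname{int}W$.

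As $s\to0$, the functions
$$f(x)+s^d(F-h)\big((x-p)/s\big)$$
converge to $f$ in $C^1$. They equal $f$ for $|x-p|\ge s$. For small $s$, they have no stationary points with $|x-p|\le s$, because their rescalings converge to $F$. So $p$ is not a stable saddle.

*Suppose that $\pi_1(A(h))\ne1$.* Fix a cutoff $\chi$ that is supported in $\operatorname{int}W$ and equals $1$ around $0$. Given $\delta>0$, choose a small $s<\delta$. For every admissible $g$ sufficiently close to $f$, the function
$$F=h+\chi\,(g^s-h)$$
satisfies $|F|<\eta$ on the support of $\chi$. All its stationary points lie in the open region where $F=g^s$.

Suppose that none of these points is a saddle. Choose a metric in which $\nabla F$ is tangent to the side of $W$, and apply (D) in $W$. Up to deformation retractions, $W$ is obtained from $L$ by adding finitely many points, each of which is:

- an isolated point, for a minimum;
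- an interior point of an $n$-dimensional chart, for a maximum; or
- a boundary point of a half-space chart, for an inflection point.

In the last two cases, the punctured chart is connected and simply connected. By van Kampen's theorem, none of these additions merges components or changes their fundamental groups. So $\pi_1(L)\cong\pi_1(W)=1$, a contradiction.

Thus $g$ has a saddle within $\delta$ of $p$. Taking $g=f$ and $\delta$ small shows that $p$ itself is a saddle. So it is a stable saddle. ∎

**Which groups occur.** A group $G$ is *superperfect* if $H_1(G)=H_2(G)=0$. We use two known results.

- For $k\ge5$, every finitely presented superperfect group is the fundamental group of a smooth homology $k$-sphere [11].
- No algorithm decides whether a given finite presentation of a superperfect group defines the trivial group; see [7, Lemma 3.3].

**Lemma 7.** *Let $n\ge6$, and let $G$ be finitely presented and superperfect. There is an odd regular rational form $h$ of degree at least $3$ for which $A(h)$ is acyclic and $\pi_1(A(h))\cong G$.*

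*Proof.* Put $k=n-1\ge5$, and let $S$ be a smooth homology $k$-sphere with fundamental group $G$.

Write each generator $x_i$ of $G$ as a product $w_i$ of commutators. The 2-complex $Y$ of the presentation $\langle x_i\mid x_i^{-1}w_i\rangle$ is acyclic, and $\pi_1(Y)$ maps onto $G$. Embed $Y$ in $\mathbb R^k$, with a smooth regular neighborhood $N$. By duality and general position, $C=S^k\setminus\operatorname{int}N$ is acyclic and simply connected. Hence it is contractible.

The manifold $S$ minus a point is acyclic, hence parallelizable. Every map from an open parallelizable manifold to a parallelizable manifold of the same dimension is homotopic to an immersion [20]. So a neighborhood of $Y$ immerses in $S$, inducing our surjection onto $G$. Since $2+2<k$, a generic such immersion is injective on $Y$. After shrinking $N$, we may regard it as embedded in $S$.

Put $A=S\setminus\operatorname{int}N$. Again by duality and general position, $A$ is acyclic, $\pi_1(A)=G$, and $\pi_1(\partial N)\to\pi_1(A)$ is onto. Therefore $A\cup_{\partial N}C$ is a homotopy sphere. Take its connected sum, inside $C$, with an oppositely oriented copy of itself. By the h-cobordism theorem, the result is the standard sphere. Thus $S^k=A\cup_{\partial N}C'$, with $C'$ contractible.

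Now form the connected sum of the pair $(S^k,\text{equator})$ with the pair $(S^k,\partial N)$ at a point of the equator. Do the antipodal operation at the opposite point. The antipodal map preserves the resulting hypersurface and exchanges its two sides. Each side is a boundary connected sum of a disc, $A$, and $C'$, so it is homotopy equivalent to $A$.

This hypersurface is the regular zero set of an odd smooth function. Approximate this function in $C^1$ by an odd rational polynomial. Then multiply the homogeneous parts by powers of $|x|^2$ to obtain a form $h$ of degree at least $3$. ∎

**Proof of (b).** Take a finite presentation of a superperfect group $G$. A form $h$ as in Lemma 7 can be found by exhaustive search, in the manner of [7, Lemma 3.4]. Indeed, regularity of $h$ and acyclicity of $A(h)$ are decidable. An isomorphism $\pi_1(A(h))\cong G$ can be verified by enumerating Tietze transformations.

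Next, find $f_{a,b}$ and $a_0$ as in Lemma 4, with $Q=h$. This can also be done by search, since the properties listed there are decidable.

Enumerate the consequences of the relations of $G$. Put $b=a_02^{-s}$ if step $s$ is the first at which all generators have been proved trivial. Put $b=0$ if this never happens. Then $b$, and hence the coefficients of $f_{0,b}$, are computable uniformly in the presentation.

- If $G\ne1$, then $b=0$. By Lemma 6, the point $p$ is a stable saddle. The only other stationary point is a minimum.
- If $G=1$, then $b>0$. By Lemma 6, the point $p$ is not a stable saddle. The other stationary points are two minima and one nondegenerate, hence stable, saddle near $q$.

In both cases, $f_{0,b}$ is admissible and has exactly one stable saddle. Locating it with accuracy $1/4$ would decide whether $G$ is trivial. Proposition 3 is proven.
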